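\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newenvironment{pf}{\noindent{\bf Proof:} }{\hspace*{\fill}$\Box$\par\medskip}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Stability of Equilibrium Effort in Referral Trees\\ under Recursive and Cut-Off Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Crowd sensing systems often recruit through referrals and pay recruiters for the tasks completed below them. Kandhway and Kotnis computed the equilibrium efforts of identical agents who compete for tasks on such a referral tree. We ask whether agents who adjust their efforts gradually ever reach these equilibria. Suppose that the direct reward exceeds the cost of an attempt. Call the rewards recursive if commissions are paid on the total earnings of recruits, as in the geometric mechanism. For recursive rewards and any tree with at least two leaves, we prove that gradient play converges from every starting point, for all constant adjustment speeds, at an exponential rate independent of the tree. When there is a continuum of equilibria, it selects a single explicit one. In contrast, if a geometric mechanism with ratio close to one is cut off after any given number of levels, the unique equilibrium is unstable for some tree and speeds. For long chains and rewards that decrease with distance, we find the exact boundary between global convergence and oscillatory instability.
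\end{abstract}

\section{Introduction}
A crowd sensing system needs many participants, and referrals are an inexpensive way to find them. The winners of the 2009 DARPA Network Challenge paid the finder of a balloon, gave half as much to her recruiter, half of that to the next recruiter, and so on \cite{Pickard}. Such geometric mechanisms also arise in multi level marketing \cite{Emek}. Later work on referral rewards has concentrated on static properties, such as resistance to false identities and collusion \cite{ZhangTang}.

Kandhway and Kotnis \cite{KK} studied how hard the recruits work when they compete for a stream of tasks. For large rewards they found a unique pure strategy Nash equilibrium (PSNE), in which agents with enough passive income free ride. For intermediate rewards they found a continuum of equilibria. Computing an equilibrium requires knowledge of the whole tree, which participants seldom have. It is more plausible that each of them works a little more when this pays and a little less when it does not. Does this process find an equilibrium? The authors of \cite{KK} also mention that reward sharing may be limited to a few levels, and such a limit makes no difference to the form of their results. Is it equally harmless for the dynamics?

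The game combines a Tullock contest with a public goods game on an acyclic network, and each part is well behaved on its own. Continuous best-response dynamics converge in Tullock contests with convex costs. This was shown by Elkind, Ghosh and Goldberg for equal speeds \cite{EGG}, and recently by Ghosh for arbitrary speeds \cite{Ghosh}. Bayer, Kozics and Sz\H{o}ke proved convergence of best responses in public goods games on directed acyclic networks \cite{BKS}. Neither theory covers the combination, in which passive rewards carry a disturbance up the tree and competition carries it back down. The usual general tool is Rosen's monotonicity condition \cite{Rosen}, developed for network games in \cite{PO}. We will see that it fails here for every weighting of the players, even under the DARPA mechanism.

In this paper we show that stability depends on how the passive rewards are computed. If they are recursive and the tree has at least two leaves, gradient play converges globally whenever the direct reward exceeds the cost of an attempt. Our bound on the rate does not depend on the size, depth or degrees of the tree, and convergence survives noisy feedback. Where there is a continuum of equilibria, the dynamics select the one with the same free riders as under large rewards. Without recursion, the two stable parts can form an unstable whole. We characterize when this happens on long chains, and we show that every cut-off can cause it when the ratio of the mechanism is close to one. To our knowledge, these are the first results on learning in this game.

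\section{Model}
\subsection{The Referral Game}
We use the model of \cite{KK}. There are $n\ge2$ agents on a rooted tree $T$, and $T_i$ is the subtree of agent $i$. Tasks arrive at rate $\lambda$. Agent $i$ attempts to capture them at rate $\lambda_i\ge0$ and pays $C\lambda_i$. An attempt succeeds with probability $\min\{1,\lambda/\sum_k\lambda_k\}$. When $j$ captures a task, $i$ receives $\delta_{ij}R$. Here $\delta_{ii}=\gamma$, $0\le\delta_{ij}\le\gamma$, and $\delta_{ij}=0$ unless $j\in T_i$. Put
\[
m_{ij}=\frac{\delta_{ij}}{\gamma},\quad \ell=\frac{C}{\gamma R},\quad x_i=\frac{\ell\lambda_i}{\lambda},\quad X=\sum_i x_i,
\]
and $M=[m_{ij}]$. In units of $\lambda\gamma R$, the utility of $i$ is
\[
u_i(x)=\frac{(Mx)_i}{\max\{X,\ell\}}-x_i .
\]
It is concave in $x_i$. \emph{We assume throughout that $0<\ell<1$}, so that the direct reward exceeds the cost of an attempt.\footnote{The equilibrium formulas in \cite{KK} are printed with $\delta_{ij}$ in place of $\delta_{ij}/\gamma$ for $i\ne j$, which amounts to measuring passive rewards as fractions of the direct reward. Our results are stated in terms of $M$ and apply under either reading. We also omit a factor $\lambda$ in the passive term of their Eq.~(3), which enters no marginal utility.}

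If $X<\ell$, the task queue is overloaded and every agent has marginal utility $v^-=1/\ell-1$. If $X>\ell$, the marginal utility of $i$ is
\begin{equation}\label{eq:v}
v_i^+(x)=\frac{X-X^2-(Mx)_i}{X^2}.
\end{equation}
Since $0\le (Mx)_i\le X$, we have $-1\le v_i^+\le 1/X-1$.

\subsection{Recursive and Cut-Off Rewards}
We call the rewards \emph{recursive} if
\[
M=I+BM,\qquad b_{ij}\ge0,\qquad \textstyle\sum_i b_{ij}\le1\ \text{ for all } j,
\]
where $b_{ij}=0$ unless $j\in T_i\setminus\{i\}$. In words, $i$ earns a commission $b_{ij}$ on every unit that $j$ earns, whether directly or passively. The commissions may differ from agent to agent.

An \emph{anonymous scheme} is a sequence $1=w_0>w_1\ge w_2\ge\dots\ge0$ that meets the budget $\sum_kw_k\le1/\gamma$. It sets $m_{ij}=w_k$ when $j$ lies $k$ levels below $i$. We write $w(\tau)=\sum_kw_k\tau^k$.

The \emph{geometric scheme} with ratio $q\in(0,1)$ has $w_k=q^k$. It is recursive, with a commission $q$ paid to the parent. More generally, Kaluza's theorem \cite{Kaluza} says that if $w$ is positive and $w_k^2\le w_{k-1}w_{k+1}$ for all $k\ge1$, then $1/w(\tau)=1-\sum_{k\ge1}b_k\tau^k$ with $b_k\ge0$. Since $\sum_kb_k=1-1/w(1)$, every such log-convex scheme is recursive.

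The geometric scheme \emph{cut off after $L$ levels} has $w_k=q^k$ for $k\le L$ and $w_k=0$ otherwise. It is not recursive on trees deeper than $L$, because $b_{L+1}=-q^{L+1}$.

\subsection{Effort Sharing and Equilibria}
The effort sharing function of \cite{KK} is computed from the leaves upward by
\[
f_i=\max\Big\{0,\ 1-\sum_{j\ne i}m_{ij}f_j\Big\}.
\]
Thus $Mf\ge\one$, and $f_i=0$ whenever $(Mf)_i>1$. Define
\begin{equation}\label{eq:xstar}
F=\sum_if_i,\quad X^*=\max\Big\{\ell,1-\frac1F\Big\},\quad x^*=\frac{X^*}{F}f .
\end{equation}
Two of the parameter regions of \cite{KK} have $\ell<1$.

\noindent\textbf{Region $R_4$} ($\ell<1-1/F$): The profile $x^*$ is the unique PSNE.

\noindent\textbf{Region $R_3$} ($1-1/F\le\ell<1$): The PSNE are the profiles with $X=\ell$ and $Mx\ge\ell(1-\ell)\one$. The profile $x^*$ is one of them.

\subsection{The Adjustment Model}
Each agent has a constant speed $k_i>0$. In \emph{gradient play},
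\begin{equation}\label{eq:dyn}
\dot x_i=\begin{cases}k_iv_i,&x_i>0,\\ k_i\max\{v_i,0\},&x_i=0,\end{cases}
\end{equation}
where
\begin{equation}\label{eq:theta}
v_i=\theta\,v_i^+(x)+(1-\theta)\,v^- .
\end{equation}
Here $\theta=1$ if $X>\ell$, $\theta=0$ if $X<\ell$, and $\theta$ may be any number in $[0,1]$ if $X=\ell$. This is Filippov's convention for a discontinuous vector field. The value of $\theta$ is common to all agents because they face the same queue.

A trajectory is an absolutely continuous path in $\mathbb R^n_+$ that satisfies (\ref{eq:dyn}) almost everywhere for some measurable $\theta(t)$. Trajectories exist from every initial profile by the standard theory of projected differential inclusions \cite{AC}, and our results hold for all of them. We measure the distance from $x^*$ by
\[
V=\sum_i\frac{(x_i-x_i^*)^2}{k_i}.
\]
Our instability results also cover the \emph{best-response dynamics} $\dot x_i=k_i(\mathrm{BR}_i(x)-x_i)$.

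\section{Analytical Results}
We derive convergence from two conditions. The first, in which $0<\mu\le1/2$ and the norm is Euclidean, is
\begin{equation}\label{eq:P}
\ip{x-f}{Mx-\one}\ge\mu\|x-f\|^2\quad\text{for all }x\ge0.
\end{equation}
The second says that every agent faces enough competition:
\begin{equation}\label{eq:C}
\sum_i(1-m_{ij})f_i\ge1\quad\text{for all }j.
\end{equation}
Condition (\ref{eq:C}) holds whenever $T$ has at least two leaves, since a leaf $i\ne j$ has $m_{ij}=0$ and $f_i=1$.

The quadratic form of $M$ is indefinite on trees with large degrees, so (\ref{eq:P}) does not follow from a spectral bound. The first lemma shows that recursive rewards satisfy it nevertheless. Step 1 is the classical diagonal scaling of an M-matrix \cite{BP}. The new points are to scale by $Mf$, and to use the slack of the free riders to remove the scaling again.

\begin{lem}\label{lem:key}
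If the rewards are recursive, then (\ref{eq:P}) holds with $\mu=1/2$ on every tree.
\end{lem}
\begin{pf}
Put $h=Mf$, $g=Mx$, $\xi=x-f$, $e_i=g_i/h_i-1$ and $p_{ij}=b_{ij}h_j\ge0$. Since $M^{-1}=I-B$, we have
\begin{equation}\label{eq:sums}
f_i+\sum_jp_{ij}=h_i,\qquad \sum_ip_{ij}\le h_j .
\end{equation}
Also $\xi=(I-B)(g-h)$, which reads
\begin{equation}\label{eq:xi}
\xi_i=f_ie_i+\sum_jp_{ij}(e_i-e_j).
\end{equation}

\textbf{\emph{Step 1}}: Let $E_i=f_ie_i^2+\sum_jp_{ij}(e_i-e_j)^2$. Multiply (\ref{eq:xi}) by $2e_i$, use $2e_i(e_i-e_j)=(e_i-e_j)^2+e_i^2-e_j^2$, and sum over $i$. By (\ref{eq:sums}),
\[
2\sum_i\xi_ie_i=\sum_iE_i+\sum_j\Big(h_j-\sum_ip_{ij}\Big)e_j^2\ge\sum_iE_i .
\]
The weights in (\ref{eq:xi}) add up to $h_i$, so the Cauchy--Schwarz inequality gives $\xi_i^2\le h_iE_i$. Hence
\[
\sum_i\xi_ie_i\ge\sum_i\frac{\xi_i^2}{2h_i}.
\]

\textbf{\emph{Step 2}}: For every $i$,
\[
\xi_i(g_i-1)-\xi_ie_i=\xi_ig_i\Big(1-\frac1{h_i}\Big)\ge\xi_i^2\Big(1-\frac1{h_i}\Big).
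\]
Indeed, both sides vanish if $h_i=1$. If $h_i>1$, then $f_i=0$, so $0\le\xi_i=x_i\le g_i$. Adding the two steps and using $h_i\ge1$,
\[
\ip{\xi}{g-\one}\ge\sum_i\Big(1-\frac1{2h_i}\Big)\xi_i^2\ge\frac12\|\xi\|^2 .
\]
\end{pf}

The constant $1/2$ cannot be improved. On a chain of two agents under the geometric scheme, the direction $(1,-1)$ gives the ratio $1-q/2$.

Next we bring in the competition for tasks. The following inequality is a strong form of what Mertikopoulos and Zhou call variational stability \cite{MZ}.

\begin{lem}\label{lem:vs}
Assume (\ref{eq:P}) and (\ref{eq:C}). For every $x\ge0$, with $v$ and $\theta$ as in (\ref{eq:theta}),
\[
\ip{v}{x^*-x}\ge\frac{\theta\mu\,\|x-x^*\|^2}{\max\{1,X\}^2}.
\]
\end{lem}
\begin{pf}
If $X\le\ell$, then $\ip{v^-\one}{x^*-x}=v^-(X^*-X)\ge0$. It therefore suffices to prove the bound for $v^+$ when $X\ge\ell$.

Let $c=1/F$ and $\xi=x-x^*$. Taking $j$ to be a leaf in (\ref{eq:C}) gives $F\ge2$, so $c\le1/2\le X^*$. Define
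\[
D=X^2\ip{v^+}{-\xi}=\ip{\xi}{Mx}-(X-X^*)(X-X^2).
\]
By homogeneity, (\ref{eq:P}) gives for every $y>0$
\begin{equation}\label{eq:scaled}
\ip{x-yf}{Mx-y\one}\ge\mu\|x-yf\|^2 .
\end{equation}
With $y=cX^*$ this yields
\begin{equation}\label{eq:D}
D\ge\mu\|\xi\|^2+(X-X^*)(cX^*-X+X^2).
\end{equation}

\textbf{\emph{Case 1}}: Region $R_3$. Here $X\ge X^*=\ell\ge1/2$, so $X-X^2\le\ell(1-\ell)\le cX^*$. Thus $D\ge\mu\|\xi\|^2$.

\textbf{\emph{Case 2}}: Region $R_4$ and $X\ge c$. Now $X^*=1-c$, and the last term of (\ref{eq:D}) equals $(X-c)(X-X^*)^2$. Again $D\ge\mu\|\xi\|^2$.

\textbf{\emph{Case 3}}: Region $R_4$ and $X<c$. Then $X<X^*$. The entries of $x-cXf$ add up to zero, so (\ref{eq:scaled}) with $y=cX$ gives $\ip{x}{Mx}\ge cX\ip{f}{Mx}$. Condition (\ref{eq:C}) gives $\ip{f}{Mx}\le(F-1)X$. Hence
\[
\ip{\xi}{Mx}\ge c(X-X^*)\ip{f}{Mx}\ge(X-X^*)(1-c)X,
\]
and so $D\ge X(X^*-X)(c-X)$. Substituting this into (\ref{eq:D}),
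\begin{align*}
D&\ge\mu\|\xi\|^2-(c-X)(X^*-X)^2\\
&\ge\mu\|\xi\|^2-\frac{X^*-X}{X}\,D .
\end{align*}
It follows that $D/X^2\ge\mu\|\xi\|^2/(XX^*)\ge\mu\|\xi\|^2$.
\end{pf}

\begin{thm}[Convergence under Recursive Rewards]\label{thm:main}
Let the rewards be recursive and let $T$ have at least two leaves. In both $R_3$ and $R_4$, every trajectory of gradient play satisfies
\[
V(t)\le2V(0)\exp\Big(-\frac{(1-\ell)\,k_{\min}\,t}{\max\{1,X(0)\}^2}\Big),
\]
where $k_{\min}=\min_ik_i$. More generally, for any tree and rewards satisfying (\ref{eq:P}) and (\ref{eq:C}), the same bound holds with the exponent multiplied by $2\mu$.
\end{thm}
\begin{pf}
By Lemma \ref{lem:key} it suffices to prove the general statement. Let $\bar X=\max\{1,X(0)\}$. When $X>1$ all the $v_i$ are negative, so $X(t)\le\bar X$ for all $t$.

\textbf{\emph{Step 1}}: We have $\dot x_i\ge k_iv_i$, with equality unless $x_i=0$, in which case $x_i-x_i^*\le0$. By Lemma \ref{lem:vs},
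\begin{equation}\label{eq:Vdot}
\dot V\le2\ip{v}{x-x^*}\le-\frac{2\mu k_{\min}}{\bar X^2}\,\theta V .
\end{equation}

\textbf{\emph{Step 2}}: We bound the time for which the queue is overloaded. Since $v_i^+\ge-1$, we have $v_i\ge(1-\theta)/\ell-1$. With $S=\sum_ik_i$, this gives $\dot X\ge S((1-\theta)/\ell-1)$. Integrating and using $X(t)-X(0)\le1$,
\[
\int_0^t\theta\ge(1-\ell)t-\frac{\ell}{S}.
\]
Insert this into the integrated form of (\ref{eq:Vdot}). The term $\ell/S$ contributes a factor of at most $e^{k_{\min}/S}\le e^{1/n}<2$.
\end{pf}

Real agents move in discrete steps and can only estimate their marginal utility. Consider therefore
\begin{equation}\label{eq:disc}
x_i^{t+1}=\max\{0,\ x_i^t+k_i\eta_t(v_i^t+\nu_i^t)\},
\end{equation}
where $v^t$ is given by (\ref{eq:theta}) at $x^t$. The steps $\eta_t>0$ are deterministic, with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Given the history $\mathcal F_t$, which determines $x^t$ and $\theta_t$, the noise $\nu^t$ has mean zero and a uniformly bounded second moment.

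\begin{thm}[Noisy Adjustment]\label{thm:noise}
Under either set of hypotheses of Theorem \ref{thm:main}, the sequence (\ref{eq:disc}) converges to $x^*$ almost surely.
\end{thm}
\begin{pf}
Truncation at zero does not increase the distance from $x_i^*$, and $v^t$ is bounded. So Lemma \ref{lem:vs} gives, for some constant $A$,
\[
\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-U_t+A\eta_t^2,
\]
where $U_t=2\mu\eta_t\theta_t\|x^t-x^*\|^2/\max\{1,X^t\}^2$. The Robbins--Siegmund theorem \cite{RS} states that, for nonnegative adapted sequences obeying such an inequality, almost surely $V_t$ converges and $\sum U_t<\infty$. In particular $X^t$ is bounded. On the event $\lim V_t>0$ it follows that $\sum\eta_t\theta_t<\infty$. But, as in Step 2 above,
\[
X^{t+1}\ge X^t+S\eta_t\Big(\frac{1-\theta_t}{\ell}-1\Big)+\eta_t\sum_ik_i\nu_i^t .
\]
The noise terms are the increments of an $L^2$-bounded martingale, so their sum converges almost surely. Since $\ell<1$ and $\sum\eta_t=\infty$, we get $X^t\to\infty$ on that event. It therefore has probability zero.
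\end{pf}

\textbf{These results do not follow from monotonicity.} Let $J$ be the Jacobian of $v^+$, so that
\[
-X^2J_{ij}=m_{ij}+1-2(Mx)_i/X.
\]
Rosen's condition requires weights $r_i>0$ with $\sum_ir_i\xi_i(J\xi)_i\le0$ for every $\xi$, at every profile with $X>\ell$. Take the geometric scheme and a root with two children $a,a'$, each having $d\ge128/q^2$ leaves. At a profile where only the root works, the $2\times2$ block of $a$ and any leaf $l$ forces $r_l\le16r_a$. Now let $\xi$ equal $1$ at $a$ and $-2/(qd)$ at its leaves, the opposite values at $a'$ and its leaves, and $0$ at the root. The entries add up to zero, so
\[
-X^2\sum_ir_i\xi_i(J\xi)_i\le-r_a-r_{a'}+\frac{128\,r_a}{q^2d}<0 .
\]
Hence no weights exist.

\textbf{We now turn to rewards that need not be recursive.} The next lemma reduces instability to a scalar equation. Let $K=\operatorname{diag}(k_i)$ and $\kappa=1-2/F$. For $\re s\ge0$, define $z_j(s)$ from the root downward by
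\begin{equation}\label{eq:z}
\Big(1+\frac{s}{k_j}\Big)z_j+\sum_{i\ne j}m_{ij}z_i=1,
\end{equation}
and put $H(s)=1+\kappa\sum_jz_j(s)$.

\begin{lem}\label{lem:lin}
Suppose that the parameters lie in $R_4$ and that all $f_i>0$. The Jacobians at $x^*$ of gradient play and of the best-response dynamics are $Q/(X^*)^2$ and $Q/(2X^*)$, where
\[
Q=-K(M+\kappa\one\one^{\top}).
\]
The eigenvalues of $Q$ in $\re s\ge0$ are the zeros of $H$ there. In particular, a zero with $\re s>0$ makes $x^*$ unstable for both dynamics.
\end{lem}
\begin{pf}
Near $x^*$ we have $x>0$ and $X>\ell$. The numerator in (\ref{eq:v}) vanishes at $x^*$, and $2X^*-1=\kappa$. This gives the first Jacobian. The quantity $X-(Mx)_i$ does not depend on $x_i$, so the first order condition gives
\[
\mathrm{BR}_i(x)-x_i=\sqrt{X-(Mx)_i}-X
\]
near $x^*$. This gives the second Jacobian. Finally, $M$ is triangular with unit diagonal when ancestors are listed first, and (\ref{eq:z}) says that $z=(sK^{-1}+M^{\top})^{-1}\one$. The determinant formula for a rank one update yields $\det(sI-Q)=H(s)\prod_j(s+k_j)$.
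\end{pf}

For an anonymous scheme, define
\[
\rho=\min_{\phi}\ \sum_{k\ge0}w_k\cos k\phi .
\]
The sign of $\rho$ decides the behavior on all long chains.

\begin{thm}[Exact Criterion on Long Chains]\label{thm:chain}
Fix an anonymous scheme and $\ell$. Let $T$ be the chain of $n$ agents.
\begin{enumerate}
\item[(a)] If $\rho\ge0$, then for all large $n$, gradient play converges exponentially to $x^*$ from every initial profile and for all speeds.
\item[(b)] If $\rho<0$ and all speeds equal $1$, then for all large $n$ the unique PSNE is unstable, both for gradient play and for the best-response dynamics. The unstable eigenvalues are not real. For gradient play, their largest real part tends to $-\rho$ as $n\to\infty$.
\end{enumerate}
\end{thm}
\begin{pf}
\textbf{\emph{Step 1}} (the equilibrium): Number the agents $0,\dots,n-1$ from the root. With unit speeds, (\ref{eq:z}) becomes
\begin{equation}\label{eq:zchain}
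(1+s)z_j+\sum_{d=1}^jw_dz_{j-d}=1 .
\end{equation}
Subtracting consecutive equations gives, for $j\ge1$,
\[
(1+s)z_j=s\,z_{j-1}+\sum_{d=1}^j(w_{d-1}-w_d)z_{j-d}.
\]
Hence $0<z_j(s)\le1$ for real $s\ge0$. At $s=0$, (\ref{eq:zchain}) is the recursion for $f$ read from the leaf, so $f_{n-1-j}=z_j(0)>0$ and $Mf=\one$. Adding these $n$ equations gives $n\le F\sum_kw_k$, that is, $F\ge\gamma n$. So for large $n$ the parameters lie in $R_4$ and $0\le\kappa\le1$. Both $\kappa$ and $X^*$ tend to $1$.

\textbf{\emph{Step 2}} (part (a)): For $\xi\in\mathbb C^n$, write $\hat\xi(\phi)=\sum_j\xi_je^{\mathrm ij\phi}$. By Parseval's identity,
\begin{equation}\label{eq:pars}
\re\,\bar\xi^{\top}M\xi=\frac1{2\pi}\int_0^{2\pi}\re w(e^{\mathrm i\phi})\,|\hat\xi(\phi)|^2\,d\phi .
\end{equation}
If $\rho\ge0$, the function $\re w(e^{\mathrm i\phi})$ is continuous and nonnegative with mean $1$. For $\xi\ne0$, $\hat\xi$ has finitely many zeros, so (\ref{eq:pars}) is positive. As $Mf=\one$, condition (\ref{eq:P}) holds for some $\mu>0$. The left side of (\ref{eq:C}) is at least $(1-w_1)(F-1)$, so (\ref{eq:C}) holds for large $n$. Theorem \ref{thm:main} applies.

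\textbf{\emph{Step 3}} (a point of exponential growth): From now on let $\rho<0$, which forces $w_1>0$. Fix $0<\sigma<-\rho$ and let $\Omega=\{s:\re s>\sigma\}$. Write $G_n=z_0+\dots+z_{n-1}$, and write $H_n$ for $H$. By (\ref{eq:zchain}),
\begin{equation}\label{eq:gf}
\sum_{n\ge1}G_n(s)\tau^{n-1}=\frac1{(1-\tau)^2\,(s+w(\tau))}.
\end{equation}
Since $w$ is continuous on the closed unit disc, there is $r<1$ such that the open set $\{-w(\tau):|\tau|<r\}$ meets $\Omega$. Choose a disc $U$ in this intersection that avoids the curve $\{-w(\tau):|\tau|=r\}$ and the finitely many critical values of $-w$ on $|\tau|\le r$. For $s\in U$, the roots of $s+w(\tau)$ in $|\tau|<r$ are simple and nonzero. They are given by nonconstant analytic functions $\tau_1(s),\dots,\tau_p(s)$ with $p\ge1$.

Suppose that $|\tau_a|=|\tau_b|$ on an open subset of $U$, with $a\ne b$. Then $\tau_b=\omega\tau_a$ for a constant $\omega\ne1$. So $w(\omega\tau)=w(\tau)$ on an open set, and hence identically. This contradicts $w_1>0$. Therefore each set $\{|\tau_a|=|\tau_b|\}$ is nowhere dense, and at some $s_0\in U$ the roots have distinct moduli. At $s_0$, the function (\ref{eq:gf}) has exactly one pole $\tau_0$ of least modulus, and this pole is simple. Thus $G_n(s_0)\sim A\tau_0^{-n}$ with $A\ne0$, and
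\begin{equation}\label{eq:growth}
|H_n(s_0)|^{1/n}\to1/|\tau_0|>1 .
\end{equation}

\textbf{\emph{Step 4}} (zeros of $H_n$): We use a normal families argument of the kind applied to graph polynomials by Sokal \cite{Sokal}. Suppose that $H_n$ has no zero in $\Omega$ for infinitely many $n$. For these $n$, take the analytic $n$th root of $H_n$ on $\Omega$ that is positive on the real axis. On $\Omega$, (\ref{eq:zchain}) gives $|z_j|\le2^j$ by induction, so $|H_n^{1/n}|\le2$. For real $s\in\Omega$, Step 1 gives $1\le H_n(s)\le n+1$, so $H_n^{1/n}(s)\to1$. By Vitali's theorem, $H_n^{1/n}\to1$ throughout $\Omega$. This contradicts (\ref{eq:growth}).

Hence, for all large $n$, $Q$ has an eigenvalue with real part above $\sigma$, and Lemma \ref{lem:lin} gives instability. No unstable eigenvalue is real, because $H_n\ge1$ on $[0,\infty)$. Finally, if $Q\xi=s\xi$ and $\|\xi\|=1$, then (\ref{eq:pars}) gives
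\[
\re s=-\re\,\bar\xi^{\top}M\xi-\kappa|\one^{\top}\xi|^2\le-\rho .
\]
Since $\sigma<-\rho$ was arbitrary and $X^*\to1$, part (b) follows.
\end{pf}

The intuition is that, when $\rho<0$, fluctuations at certain frequencies grow as they pass from recruit to recruiter. Without competition they would leave the chain at the root. With competition they change the total effort, and so return to the bottom of the chain. The last theorem shows that every cut-off can create such a feedback loop.

\begin{thm}[Instability Caused by a Cut-Off]\label{thm:cut}
Fix $L\ge1$ and $\ell<24/25$. For every $q<1$ close enough to $1$, there are a tree and speeds with the following properties. Under the geometric scheme with ratio $q$, gradient play converges from every initial profile. Under the same scheme cut off after $L$ levels, the unique PSNE is unstable for gradient play and for the best-response dynamics. If $L\ge2$, the speeds can be taken equal.
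\end{thm}
\begin{pf}
\textbf{\emph{Case 1}}: $L\ge2$. The sum
\[
\sum_{k=0}^L\cos k\phi=\frac{\sin((L+1)\phi/2)\,\cos(L\phi/2)}{\sin(\phi/2)}
\]
is negative for $\pi/L<\phi<2\pi/(L+1)$. So the cut-off scheme has $\rho<0$ for $q$ near $1$. The full scheme has $\rho=1/(1+q)>0$. Apply Theorem \ref{thm:chain} to a long chain.

\textbf{\emph{Case 2}}: $L=1$. Take a chain $a_1,a_2,a_3,a_4$ starting at the root. Give $a_4$ twenty-five children, and give each of these one child, which is a leaf. Theorem \ref{thm:main} covers the full scheme.

Under the cut-off, $f$ equals $1$ at the leaves, $1-q$ at their parents, and $1-25q(1-q)$ at $a_4$. Also $f_{a_i}=1-qf_{a_{i+1}}$ for $i\le3$. All these values are positive for $q\ge0.96$. The parameters lie in $R_4$ because $F\ge25$. As $q\to1$, we have $F\to27$ and $\kappa\to25/27$.

Give $a_2$ and $a_4$ speed $1/(1-q)$, the leaves speed $1-q$, and everyone else speed $1$. Put $\alpha=1/(1+s)$. By (\ref{eq:z}), as $q\to1$ the values of $z$ on the six levels of the tree tend to
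\[
\alpha,\quad1-\alpha,\quad\alpha^2,\quad1-\alpha^2,\quad\alpha^3,\quad0,
\]
locally uniformly on $\re s>0$. Therefore
\[
H(s)\to\frac1{27}\Big(77+\frac{625}{(1+s)^3}\Big).
\]
This is the classical feedback loop with three equal lags. It vanishes at $s=-1+(625/77)^{1/3}e^{\mathrm i\pi/3}$, whose real part is positive since $625/77>8$. By Hurwitz's theorem, $H$ has a zero with $\re s>0$ for all $q$ near $1$. Lemma \ref{lem:lin} completes the proof.
\end{pf}

\textbf{In summary}, recursive rewards make $x^*$ the limit of gradient play on every tree that branches. For other rewards, even a unique equilibrium can be unstable.

\section{Numerical Results}
We illustrate the results with four examples. All values are calculated from the formulas above, without simulation.

\emph{Rate of convergence.} Take the values $\lambda=0.2$, $R=15$, $C=1$ used in \cite{KK}, with $\gamma=q=1/2$ and unit speeds. Then $\ell=2/15$. If the initial attempt rates add up to at most $1.5$, Theorem \ref{thm:main} gives $V(t)\le2V(0)e^{-13t/15}$. By time $12$, the distance from equilibrium has shrunk by a factor of at least $100$ on every tree with two or more leaves.

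\emph{Equilibrium selection.} Take a root with two leaves, $q=1/2$ and $\ell=3/4$. Then $f=(0,1,1)$ and the parameters lie in $R_3$. The profile $(1/4,1/4,1/4)$ is a PSNE. So is $(3/8,3/16,3/16)$, in which the root works hardest. Equilibrium alone thus does not predict free riding here. Gradient play, even when started at one of these profiles, converges to $(0,3/8,3/8)$. This selection is a property of gradient play, since the best-response dynamics rest at every PSNE.

\emph{A cut-off after two levels.} For $q\ge1/4$, the minimum of $1+q\cos\phi+q^2\cos2\phi$ is $\rho=7/8-q^2$. Long chains are therefore unstable exactly when $q>\sqrt{7/8}\approx0.935$. In general $\rho\ge1-\sum_{k\ge1}w_k$, so instability on long chains requires the recruiters together to receive more than the agent who does the task.

\emph{A short chain.} The assumption of two leaves in Theorem \ref{thm:main} cannot simply be dropped. Take three agents in a chain, unit speeds, and the geometric scheme with $q=1-\varepsilon$. Then $F=1+2\varepsilon$. For $\ell<1-1/F$, the polynomial $(1+s)^3H(s)$ equals
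\[
s^3+\frac{12\varepsilon}{F}s^2+\frac{8\varepsilon+9\varepsilon^2-2\varepsilon^3}{F}s+2\varepsilon .
\]
By the Routh--Hurwitz criterion, it has roots with positive real part when $6\varepsilon(8+9\varepsilon-2\varepsilon^2)<F^2$. This holds for $0.98\le q<1$.

\section{Conclusions}
We studied whether the equilibria of the referral game of \cite{KK} can be reached by gradual adjustment. When commissions are paid on earnings, the tree has at least two leaves and the direct reward exceeds the cost of an attempt, gradient play converges at a rate independent of the tree. It also resolves the multiplicity of equilibria, and leads to the same free riders at intermediate rewards as at large ones. Limiting commissions to a few levels can make the equilibrium unstable, and on long chains the sign of a cosine series tells exactly when.

Our unstable examples use generous passive rewards. We do not know whether a cut-off scheme with the DARPA ratio $q=1/2$ gives global convergence on every tree that branches. We also leave open whether recursive rewards give global convergence of the best-response dynamics.

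\end{document}
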